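# Cross-Validated Additive Noise on Low-Dimensional Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— Holmström and Koistinen analyzed network training with additive noise and recommended choosing the noise level by maximizing a cross-validated likelihood. We ask what this method learns when the inputs lie on an $s$-dimensional surface in $\boldsymbol R^d$, $s<d$. For Gaussian noise and a network of unrestricted capacity we find the exact limit. The noise level shrinks to the spacing of the training inputs, and the classifier is inconsistent. For uniform inputs, $s\ge2$, and one noise level for all classes, the squared loss converges to between $2-s/d$ and $2-(s-2)/d$ times the optimal loss, whatever the shape of the surface. In high dimensions the limiting error rate has a closed form, which runs from the nearest neighbor error to the Bayes error as $s/d$ runs from 0 to 1. Mapping estimation behaves in the opposite way: it is consistent for every input distribution of finite variance. This leads to a simple change in the classifier procedure that restores consistency and attains the minimax rate without knowledge of $s$.**

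## I. Introduction

Adding noise to the training vectors of a network amounts to sampling from a kernel estimate of their distribution. Holmström and Koistinen [1] used this observation to choose the amount of noise. Their general-purpose recommendation was the rule of [2] and [3]: given vectors $Z_1,\dots,Z_n\in\boldsymbol R^p$, maximize

$$L(h)=\prod_{i=1}^n\frac1{n-1}\sum_{l\ne i}K_h(Z_i-Z_l),\qquad h>0.\tag{1}$$

As in their experiments with this rule, we take $K_h(z)=(2\pi h^2)^{-p/2}\exp(-\|z\|^2/2h^2)$.

The analysis in [1] assumes that the data have a density in the surrounding space. Redundant features violate this assumption, since $d$ inputs then have only $s<d$ degrees of freedom. The question of this paper is how much such redundancy costs. For a classifier the cost persists with unlimited data, and it is governed by the ratio $s/d$. In the simplest case the limiting loss $\lambda_\infty$ and the optimal loss $\lambda^*$ satisfy

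$$\frac{d-s}{d}\;\le\;\frac{\lambda_\infty-\lambda^*}{\lambda^*}\;\le\;\frac{d-s+2}{d}.\tag{2}$$

Thus the relative excess loss is, to within $2/d$, the fraction of the input dimensions that are redundant.

Consistency of the rule (1) for compactly supported densities and kernels is proved in [4] and [5, ch. 6]. Its classical failure is oversmoothing caused by long tails [6]–[8]. The failure studied here is undersmoothing, and it occurs with compact support. Undersmoothing by (1) has been noted in applications [9]. It is also known that likelihood rewards concentration near a manifold [10], and that the sensitivity of kernel classifiers to sample size depends on the intrinsic dimension [11]. Bandwidth rules based on the responses can adapt to that dimension [12]–[14].

The closest work we know is that of Biroli and Mézard [15]. They treat densities on $\boldsymbol R^d$ with $d\to\infty$ and $n$ exponential in $d$. In the cases they study, a few samples dominate the kernel sum at the Kullback–Leibler optimal bandwidth, and the sum has a stable law. A stable law appears in our Theorem 4 for the same reason. Barzilai, Kornowski, and Shamir [16] bound the limiting error of another inconsistent kernel rule, whose singular kernel has an exponent exceeding the dimension. We know of no earlier determination of the bandwidth selected by (1) on a manifold, or of the resulting loss. Our local Poisson approximation is standard [17]. The main new step is Proposition 1, which ties the variance of the trained network to the slope of the likelihood in every fixed dimension $s\ge2$.

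Section II analyzes the two applications considered in [1]. Section III gives a corrected noise design. Section IV contains examples and Section V a summary. All proofs are in the Appendix.

## II. Analyzing Cross-Validated Noise

### A. The Trained Network

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\boldsymbol R^d\times\boldsymbol R^m$. The loss of a mapping $g$ is $\lambda(g)=E\|Y-g(X)\|^2$, with the training data held fixed. Its minimum $\lambda^*$ is attained by $\eta(x)=E(Y|X=x)$.

If the $i$th input receives noise of level $h_i$, training minimizes

$$\frac1n\sum_{i=1}^n\int\|Y_i-g(x)\|^2K_{h_i}(x-X_i)\,dx.\tag{3}$$

Independent centered noise on the $Y_i$ changes (3) only by a constant. As observed in [18], the unrestricted minimizer is

$$g_n(x)=\frac{\sum_iY_iK_{h_i}(x-X_i)}{\sum_iK_{h_i}(x-X_i)}.\tag{4}$$

Indeed, (3) exceeds its minimum by the integral of $\|g-g_n\|^2$ against a positive continuous density. Hence $g_n$ is the only continuous minimizer, and any equicontinuous minimizing sequence of networks converges to it uniformly on compact sets.

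We call $g_n$ the trained network. It describes training in which noise is the only regularizer. The consistency theorems of [1] concern a fixed architecture and are not contradicted by what follows.

If $n\ge2$ and the $Z_i$ are distinct, then $L(h)\to0$ as $h\to0$ and as $h\to\infty$. We call the smallest maximizer of $L$ the *cross-validated level* of the $Z_i$.

### B. Classifier Networks on a Surface

Let $B(x,r)$ be the closed Euclidean ball and $\omega_s$ the volume of the unit ball in $\boldsymbol R^s$. Let $M\subset\boldsymbol R^d$ be a compact set of positive diameter carrying a measure $\nu$. We assume that, for an integer $1\le s<d$ and a constant $C$,

$$C^{-1}r^s\le\nu(B(x,r))\le Cr^s,\qquad x\in M,\quad 0<r\le\operatorname{diam}M,\tag{5}$$

$$\lim_{r\to0}\frac{\nu(B(x,r))}{\omega_sr^s}=1\qquad\text{for $\nu$-almost all }x.\tag{6}$$

These conditions hold for the $s$-dimensional volume on a compact $C^1$ submanifold, with or without boundary, and on a compact convex set of dimension $s$.

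There are $m\ge2$ classes with *a priori* probabilities $P^j>0$ and positive continuous densities $f^j$ with respect to $\nu$. Put $f=\sum_jP^jf^j$. The target $Y$ for class $j$ is the $j$th unit vector, so that

$$\eta_j=P^jf^j/f,\qquad\lambda^*=\int(1-\|\eta\|^2)f\,d\nu>0.$$

An input is assigned to the class with the largest output. We write $R(g)$ for the error rate and $R^*=R(\eta)$ for the Bayes error.

Two rules are considered. The *common rule* uses the cross-validated level of $X_1,\dots,X_n$ for all inputs. The *classwise rule*, used in the experiments of [1], computes a separate level from the inputs of each class.

The limits are expressed through one family of random sums. For $t>0$, let $y_1,y_2,\dots$ be a Poisson process on $(0,\infty)$ whose mean number of points in $(0,y]$ is $ty^{s/2}/\Gamma(s/2+1)$. Define

$$S_t=\sum_ie^{-y_i},\qquad u(t)=t\,\frac{\partial}{\partial t}E\log S_t,\qquad V(t)=E\sum_i\left(\frac{e^{-y_i}}{S_t}\right)^2.\tag{7}$$

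The sum $S_t$ has mean $t$ and models the kernel sum at a point of $M$. The function $u$ will determine the noise level, and $V$ the variance of the network output.

*Proposition 1:* The function $u$ is continuous and decreases strictly from $\infty$ to $1$. If $s\ge2$, then $t^{2/s}u(t)$ is nondecreasing and

$$\max\left\{1-\frac2s,\ \frac\pi4\right\}\le(1-V(t))\,u(t)\le1,\qquad t>0.\tag{8}$$

Moreover, for $s\ge2$ the product in (8) tends to $\Gamma(2-2/s)\Gamma(1+2/s)$ as $t\to0$.

Since $d/s>1$, there is a unique $\tau=\tau(f)\in(0,\infty)$ such that

$$\int u(\tau f(x))\,f(x)\,d\nu(x)=\frac ds.\tag{9}$$

*Theorem 1:* Let $H_n$ be the cross-validated level of $n$ independent samples from a positive continuous density $f$ on $M$. Then $n(\sqrt{2\pi}H_n)^s\to\tau(f)$ in probability.

The intuition is that the smoothed density on $M$ grows like $h^{s-d}$ as $h$ decreases. The likelihood therefore keeps improving until each point is left with only a bounded number of effective neighbors.

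Put $\tau_j=\tau(f)$ for the common rule and $\tau_j=\tau(f^j)/P^j$ for the classwise rule. For $x\in M$, let $S^1,\dots,S^m$ be independent, with $S^j$ distributed as $S_t$ at $t=\tau_jP^jf^j(x)$. Let $Q(x)$ be the random probability vector whose components are proportional to $\tau_j^{-d/s}S^j$.

*Theorem 2:* For both rules we have, in probability,

$$\lambda(g_n)\to\lambda_\infty:=\lambda^*+\int E\|Q(x)-\eta(x)\|^2f(x)\,d\nu(x),\tag{10}$$

$$R(g_n)\to R_\infty:=1-\sum_j\int P\big(Q_j(x)=\max_lQ_l(x)\big)\,\eta_j(x)f(x)\,d\nu(x).\tag{11}$$

Always $\lambda_\infty>\lambda^*$. Also $R_\infty>R^*$, unless $\eta\equiv(1/m,\dots,1/m)$.

Neither $\tau$ nor $V$ is explicit. However, cross-validation fixes the mean of $u$, and by (8) this nearly fixes $V$. This gives our main result.

*Theorem 3:* Let $2\le s<d$ and $\Delta=(\max f/\min f)^{2/s}$. For the common rule,

$$2-\frac{\Delta s}{d}\;\le\;\frac{\lambda_\infty}{\lambda^*}\;\le\;2-\frac{\max\{s-2,\ \pi s/4\}}{\Delta d}.\tag{12}$$

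If $f$ is constant, then (2) holds and $\lambda_\infty/\lambda^*$ depends only on $s$ and $d$. In that case, for fixed $s$ and $d\to\infty$,

$$\frac{\lambda_\infty}{\lambda^*}=2-\frac{s\,\Gamma(2-2/s)\,\Gamma(1+2/s)+o(1)}{d}.\tag{13}$$

The constant in the numerator of (13) equals $s$ when $s=2$, equals $\pi s/4$ when $s=4$, and is $s-2+O(1/s)$ for large $s$. Each of the three bounds in (12) is therefore attained in a limit. The ratio $2$ is that of the nearest neighbor estimate [19].

In high dimensions the two rules agree, and the error rate can be computed as well.

*Theorem 4:* Consider a sequence of problems with fixed *a priori* probabilities, in which

$$s\to\infty,\qquad \frac sd\to\alpha\in(0,1),\qquad\max_j\log\frac{\max f^j}{\min f^j}=o(\sqrt s).$$

For both rules, $\lambda_\infty=(2-\alpha)\lambda^*+o(1)$. If $m=2$ and $\delta=|\eta_1(X)-\eta_2(X)|$, then

$$R_\infty=\frac12-\frac1{\pi\alpha}E\left[\delta\arctan\left(\delta\tan\frac{\pi\alpha}2\right)\right]+o(1)\;\le\;\left(1+\frac{\sin\pi\alpha}{\pi\alpha}\right)R^*+o(1).\tag{14}$$

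Here $n$ tends to infinity before the dimensions do. As $\alpha\to1$, the formula in (14) tends to $R^*=(1-E\delta)/2$. As $\alpha\to0$, it tends to the nearest neighbor error $(1-E\delta^2)/2$, and the inequality becomes the bound $2R^*$ of Cover and Hart [20].

### C. Networks That Estimate a Mapping

For mapping estimation, [1] applies (1) to the pairs $(X_i,Y_i)$. The measurement errors then spread the points in directions not contained in the input space. It turns out that this alone prevents the collapse described above. We state the result for a general auxiliary vector $U$. Conditions (5) and (6) are not assumed.

*Theorem 5:* Let $(X_i,Y_i,U_i)$ be independent copies of $(X,Y,U)$. Suppose that $E\|X\|^2+E\|U\|^2<\infty$, that $E(\|Y\|^2|X)\le\sigma^2$ for a constant $\sigma$, and that the conditional distribution of $U$ given $X$ almost surely has no atoms. Let $g_n$ be given by (4), with every $h_i$ equal to the cross-validated level of the vectors $(X_i,U_i)$. Then

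$$g_n(X)-\eta(X)\to0\qquad\text{in probability.}$$

The choice $U=Y$ covers the model $Y=g_0(X)+N_y$, where $g_0$ is a bounded Borel function and the independent error $N_y$ has a density and finite variance. The inputs may be discrete, singular, or a mixture of parts of different dimensions. If the output is projected onto the ball of radius $\sigma$, bounded convergence shows that its loss tends to $\lambda^*$ in probability.

## III. Redesigning the Noise

Theorem 5 does not require $U$ to carry any information. A classifier can therefore be repaired by generating $U$ artificially.

*Procedure 1:*

1) Draw $U_1,\dots,U_n$ uniformly from the unit sphere in $\boldsymbol R^3$, independently of each other and of the data.
2) Compute the cross-validated level $H_n$ of the vectors $(X_i,U_i)\in\boldsymbol R^{d+3}$.
3) Discard the $U_i$ and train with noise of level $H_n$.

By Theorem 5, $\lambda(g_n)\to\lambda^*$, and hence $R(g_n)\to R^*$, in probability for every classification problem with $E\|X\|^2<\infty$. The two-dimensional sphere is chosen because it also gives the right order of smoothing.

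*Theorem 6:* Consider the setting of Section II-B, now allowing $1\le s\le d$. Under Procedure 1, $n^{1/(s+2)}H_n$ converges in probability to a positive constant. If $\eta$ is Lipschitz on $M$, then

$$\lambda(g_n)-\lambda^*=O_P\big(n^{-2/(s+2)}\big).$$

This is the minimax rate for Lipschitz regression in $s$ variables [21]. Other methods also adapt to $s$ [12], [13]. Here the adaptation comes from the unchanged criterion (1), which uses neither the labels nor an estimate of the dimension.

## IV. Examples

The following values are evaluated from the theorems. They are not simulation results.

### A. Constant Inputs

Let $X$ be uniform on $[0,1]^{20}$, with arbitrary positive continuous *a posteriori* probabilities, and append $d-20$ inputs that are always zero. This changes neither the classification problem nor the function (4) on $M$ at a given common level. It changes only the level selected by (1). Table I shows the effect.

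TABLE I. BOUNDS ON $\lambda_\infty/\lambda^*$ FOR THE COMMON RULE, $s=20$

| $d$ | 21 | 40 | 100 | 784 |
|---|---|---|---|---|
| lower bound | 1.047 | 1.500 | 1.800 | 1.974 |
| upper bound | 1.143 | 1.550 | 1.820 | 1.978 |

### B. Error Rates

Consider a point where the *a posteriori* probabilities are $0.9$ and $0.1$. The Bayes error there is $0.100$ and the nearest neighbor error is $0.180$. Formula (14) gives the local errors $0.129$, $0.156$, and $0.174$ for $\alpha=3/4$, $1/2$, and $1/4$.

## V. Conclusions

The two training methods of [1] respond in opposite ways to redundant inputs. For classification, cross-validated Gaussian noise leaves an unrestricted network inconsistent, with a relative excess loss close to $1-s/d$ under the conditions of (2) or Theorem 4. For mapping estimation, the errors in the outputs keep the noise large enough for consistency. Appending a random unit vector before cross-validation gives a classifier the same protection, together with the optimal rate.

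## Appendix

We write $a=s/2$ and $\beta=d/s$, and $\xi$ denotes a standard exponential variable. The letter $C$ denotes positive constants, independent of $n$, that may change from line to line.

*Proof of Proposition 1:* Let $\gamma(v)=\exp(v-e^v)$ be the density of $\log\xi$, and put

$$\Psi(v)=\frac{E(v-\log\xi)_+^a}{\Gamma(a+1)}=\int_0^\infty\frac{y^a\gamma(v-y)}{\Gamma(a+1)}\,dy,\qquad\text{so that}\qquad\Psi'(v)=\int_0^\infty\frac{y^{a-1}\gamma(v-y)}{\Gamma(a)}\,dy.$$

The function $\Psi$ is smooth and increasing. It is asymptotic to $e^v$ at $-\infty$ and to $v^a/\Gamma(a+1)$ at $+\infty$. Since $1-\exp(-e^{v-y})=P(y\le v-\log\xi)$, the Laplace functional of the Poisson process gives

$$E\exp(-e^vS_t)=\exp(-t\Psi(v)).\tag{A1}$$

Let $\rho=\Psi/\Psi'$ and $\chi=\rho\circ\Psi^{-1}$. Then $a\rho(v)$ is the mean of the density on $(0,\infty)$ proportional to $y^{a-1}\exp(-y-e^{v-y})$. Under this density,

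$$a\rho'(v)=-\operatorname{Cov}(y,e^{v-y})>0.$$

Letting $v\to-\infty$ gives $\rho(-\infty)=1$. Also $\rho(\infty)=\infty$, since otherwise $\Psi$ would grow exponentially.

Take $\xi$ independent of $S_t$. By (A1), $P(\log\xi-\log S_t>v)=e^{-t\Psi(v)}$. Thus $\log\xi-\log S_t$ has the law of the integrable variable $T=\Psi^{-1}(\xi/t)$, and $E\log S_t=E\log\xi-ET$. The derivative of $T$ with respect to $\log t$ is $-\chi(\xi/t)$. By Tonelli's theorem, the increments of $E\log S_t$ are the integrals of $E\chi(\xi/t)$ with respect to $\log t$. This integrand is monotone, hence finite, and it is continuous by dominated convergence. Therefore

$$u(t)=E\rho(T)=E\chi(\xi/t).\tag{A2}$$

The first assertion follows from the properties of $\rho$.

To compute $V$, write $S_t^{-2}=\int e^{2v}\exp(-e^vS_t)\,dv$ and apply the Mecke formula [22]. Since $e^{2v}\exp(-e^v)=\gamma(v)-\gamma'(v)$,

$$V(t)=\int\left[\int_0^\infty e^{2(v-y)}\exp(-e^{v-y})\frac{ty^{a-1}}{\Gamma(a)}\,dy\right]e^{-t\Psi(v)}dv=\int t(\Psi'-\Psi'')e^{-t\Psi}dv.$$

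The density of $T$ is $t\Psi'e^{-t\Psi}$. It vanishes at $\pm\infty$ because $\Psi'\le\Psi$. Integration by parts now gives

$$1-V(t)=\int t\Psi''e^{-t\Psi}dv=\int(t\Psi')^2e^{-t\Psi}dv.$$

As $\Psi''/\Psi'=(1-\rho')/\rho$ and $t\Psi(T)=\xi$, these two expressions read

$$1-V(t)=E\,\frac{1-\rho'(T)}{\rho(T)}=E\,\frac{\xi}{\chi(\xi/t)}.\tag{A3}$$

Now let $a\ge1$. By Minkowski's inequality $\Psi^{1/a}$ is convex, so its derivative $\Psi^{1/a}/(a\rho)$ is nondecreasing. By the asymptotics of $\Psi$, this derivative has a finite positive limit at $+\infty$. Consequently

$$0<\rho'\le1/a,\qquad\chi(y)/y^{1/a}\text{ is nonincreasing and has a positive limit at }\infty.\tag{A4}$$

In particular $t^{1/a}u(t)$ is nondecreasing, and

$$\chi(\xi/t)/\chi(1/t)\ \text{ lies between }1\text{ and }\xi^{1/a}.\tag{A5}$$

The three bounds in (8) follow from (A2)–(A4). The first expression in (A3) and Jensen's inequality give $1-V\ge(1-1/a)/u$. The second expression and the Cauchy–Schwarz inequality give $(1-V)u\ge(E\sqrt\xi)^2=\pi/4$. Both $\xi/\chi(\xi/t)$ and $\chi(\xi/t)$ are nondecreasing in $\xi$, so their covariance is nonnegative, which gives $(1-V)u\le E\xi=1$.

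Finally, as $t\to0$ the ratio in (A5) tends to $\xi^{1/a}$. By dominated convergence, $(1-V)u\to E\xi^{1-1/a}\,E\xi^{1/a}$, which is the stated limit. □

For $\tau>0$ define $h=h_n(\tau)$ by $n(\sqrt{2\pi}h)^s=\tau$, and put

$$k_\tau(x,x')=\exp(-\|x-x'\|^2/2h^2)=\exp\big(-\pi(n/\tau)^{2/s}\|x-x'\|^2\big).$$

*Lemma 1:* Let $m\ge1$, and let the random variables $\hat\tau_j$ converge in probability to constants $\tau_j>0$. For $\nu\times\nu$-almost all $(x_1,x_2)$, the $2m$ sums

$$\sum_{i\le n,\ X_i\text{ in class }j}k_{\hat\tau_j}(x_l,X_i),\qquad j=1,\dots,m,\quad l=1,2,$$

converge jointly in law to independent variables distributed as $S_t$ with $t=\tau_jP^jf^j(x_l)$.

*Proof:* Let $x_1\ne x_2$ satisfy (6), and put $\mu^j=f^j\nu$. For $z>0$, Fubini's theorem gives

$$n\int\big(1-e^{-zk_\tau(x_l,\cdot)}\big)d\mu^j=E\Big[n\,\mu^j\Big(B\big(x_l,\,h\sqrt{2(\log z-\log\xi)_+}\big)\Big)\Big].$$

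By (5), (6), dominated convergence, and $\omega_s=\pi^a/\Gamma(a+1)$, this tends to $\tau f^j(x_l)\Psi(\log z)$. Also

$$k_\tau(x_1,x')k_\tau(x_2,x')\le\exp(-\|x_1-x_2\|^2/4h^2)=o(1/n)$$

uniformly in $x'$. If $\hat\tau_j=\tau_j$, the joint Laplace transform at $(z_{jl})$ is therefore

$$\Big(1-\frac1n\sum_{j,l}\tau_jP^jf^j(x_l)\Psi(\log z_{jl})+o(1/n)\Big)^n,$$

and (A1) identifies the limit. The sums are nondecreasing in $\hat\tau_j$. In the random case the transform thus lies, up to $o(1)$, between its values at $\tau_j+\epsilon$ and $\tau_j-\epsilon$. Let $\epsilon\to0$. □

*Proof of Theorem 1:* Put $S_{n,i}(\tau)=\sum_{l\ne i}k_\tau(X_i,X_l)$ and $A_n(\tau)=n^{-1}\sum_i\log S_{n,i}(\tau)$. Up to a term independent of $\tau$, $n^{-1}\log L(h_n(\tau))$ equals

$$\ell_n(\tau)=A_n(\tau)-\beta\log\tau.$$

Let $D_i=n^{1/s}\min_{l\ne i}\|X_i-X_l\|$. By (5), for all $\tau,r>0$,

$$ES_{n,1}(\tau)\le C\tau,\qquad P(D_1\le r)\le Cr^s,\qquad P(D_1>r)\le e^{-r^s/C}.\tag{A6}$$

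Since $\log S_{n,1}(\tau)\ge-\pi\tau^{-2/s}D_1^2$, every moment of $\log S_{n,1}(\tau)$ is bounded in $n$.

Apply Lemma 1 with $m=1$, conditionally on $X_1$ and $X_2$. Omitting two sample points does not affect its proof, and $k_\tau(X_1,X_2)\to0$ almost surely. It follows that $S_{n,1}(\tau)$ and $S_{n,2}(\tau)$ are asymptotically independent. By the moment bound, $\operatorname{Var}A_n(\tau)\to0$ and

$$EA_n(\tau)\to A(\tau):=\int E\log S_{\tau f(x)}\,f(x)\,d\nu(x).$$

As $A_n$ is monotone and $A$ is continuous, $A_n\to A$ in probability uniformly on compact subsets of $(0,\infty)$. The derivative of $A(\tau)-\beta\log\tau$ with respect to $\log\tau$ is $\int u(\tau f)f\,d\nu-\beta$. Its unique maximizer is therefore $\tau(f)$.

It remains to exclude very large and very small $\tau$. Fix $1<b<\beta$ and put

$$W_n=\sum_{q\ge0}2^{-qb}\,\frac1n\sum_iS_{n,i}(2^q).$$

By (A6), $EW_n\le C$. Jensen's inequality and monotonicity give

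$$\ell_n(\tau)\le\log W_n+b\log(2\tau)-\beta\log\tau,\qquad\tau\ge1.$$

Termwise comparison of the kernels gives

$$\ell_n(\tau)\le A_n(1)-\pi(\tau^{-2/s}-1)\,\frac1n\sum_iD_i^2-\beta\log\tau,\qquad\tau\le1.$$

By (A6) and Markov's inequality, $n^{-1}\sum_iD_i^2\ge r^2/2$ except with probability at most $2Cr^s$. Hence, with probability as close to 1 as we wish, $\ell_n<\ell_n(1)$ outside a fixed compact subset of $(0,\infty)$. The maximizer of $\ell_n$ therefore converges to $\tau(f)$. □

*Proof of Theorem 2:* Let $H^j$ be the level used for class $j$. Then $\hat\tau_j=n(\sqrt{2\pi}H^j)^s\to\tau_j$ in probability by Theorem 1. For the classwise rule we apply that theorem conditionally on the labels, and use that the class frequencies tend to $P^j$.

The $j$th component of $g_n(x)$ is proportional to $\hat\tau_j^{-\beta}$ times the $j$th sum in Lemma 1. For almost all $(x_1,x_2)$, the pair $(g_n(x_1),g_n(x_2))$ thus converges in law to independent variables distributed as $Q(x_1)$ and $Q(x_2)$.

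The law of $S_t$ has no atoms. Indeed, it has a density conditionally on there being a Poisson point in $(0,y]$, and the probability of this event tends to 1 as $y\to\infty$. So $Q(x)$ almost surely has a unique largest component. Both $\lambda(g_n)$ and $R(g_n)$ are integrals over $x$ of bounded functions of $(x,g_n(x))$. By bounded convergence, their means tend to the limits in (10) and (11), and their variances tend to zero.

Finally, $S_t$ is finite and its law has unbounded support. Each $Q_j(x)$ is therefore arbitrarily close to 1 with positive probability. Hence $Q(x)$ is not constant, and every class is chosen with positive probability. This gives both strict inequalities. □

*Proof of Theorem 3:* Under the common rule, the $m$ Poisson processes defining $Q(x)$ can be obtained from one process with $t=\tau f(x)$. Each point is given an independent label with distribution $\eta(x)$. Then $Q(x)$ is the average of the corresponding unit vectors with weights $e^{-y_i}/S_t$, so

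$$E\|Q(x)-\eta(x)\|^2=V(\tau f(x))\,(1-\|\eta(x)\|^2).\tag{A7}$$

By the two monotonicity statements of Proposition 1, any two values of $u(\tau f(\cdot))$ differ by a factor of at most $\Delta$. By (9) their mean is $\beta$, so they lie in $[\beta/\Delta,\beta\Delta]$. Now (8) gives

$$\frac{\max\{s-2,\pi s/4\}}{\Delta d}\le1-V(\tau f(x))\le\frac{\Delta s}d.\tag{A8}$$

Integrating (A7) proves (12). If $f$ is constant, then $\lambda_\infty/\lambda^*=1+V(t)$, where $u(t)=\beta$. As $d\to\infty$ we have $t\to0$, and the last assertion of Proposition 1 gives (13). □

*Proof of Theorem 4:* Define $t_0$ by $u(t_0)=\beta$, and let $v_0=\Psi^{-1}(1/t_0)$. By (A2) and (A5), $\beta/\rho(v_0)=1+O(1/a)$. Since $\rho\ge1$, $\beta>1$, and $0<\rho'\le1/a$,

$$\left|\frac1{\rho(v_0+y)}-\frac1\beta\right|=O\left(\frac{1+|y|}a\right)$$

uniformly in $y$. Integrating $(\log\Psi)'=1/\rho$ gives

$$\log\big(t_0\Psi(v_0+y)\big)=y/\beta+O\big((1+y^2)/a\big).$$

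Let $t=t_0e^\theta$ with $\theta=o(\sqrt s)$, and take $y=\log z-\beta\theta$. By (A1),

$$E\exp\big(-z\,e^{v_0}(t_0/t)^\beta S_t\big)\to\exp(-z^\alpha),\qquad z>0.\tag{A9}$$

We check that (A9) applies to $t_j=\tau_jP^jf^j(x)$, uniformly in $x$. By (9), $t_0$ lies between $\tau(f)\min f$ and $\tau(f)\max f$, and likewise for each $f^j$. All these densities are within a factor $e^{o(\sqrt s)}$ of $1/\nu(M)$. Hence $\log(t_j/t_0)=o(\sqrt s)$ for both rules.

Choose a point $x$ in each problem, and pass to a subsequence along which $\eta(x)$ converges to some $\eta^0$. We have $\tau_j^{-\beta}S^j=f(x)^\beta\eta_j(x)^\beta t_j^{-\beta}S^j$. By (A9), $Q(x)$ converges in law to the probability vector proportional to $(\eta_j^0)^{1/\alpha}\zeta_j$. Here the $\zeta_j$ are independent and $Ee^{-z\zeta_j}=e^{-z^\alpha}$.

This limit is the same for both rules. For the common rule $\Delta\to1$, so (A7) and (A8) give

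$$E\|Q(x)-\eta(x)\|^2\to(1-\alpha)(1-\|\eta^0\|^2).$$

Since $Q$ is bounded, the same holds for the classwise rule.

Now let $m=2$ and, without loss of generality, $\delta=\eta_1^0-\eta_2^0\ge0$. By Lamperti's formula [23], [24], $(\zeta_1/\zeta_2)^\alpha$ has the density

$$\frac{\sin\pi\alpha}{\pi\alpha}\cdot\frac1{y^2+2y\cos\pi\alpha+1},\qquad y>0.$$

The limiting probability $p_2$ of choosing class 2 is the integral of this density from $0$ to $\eta_2^0/\eta_1^0=(1-\delta)/(1+\delta)$. The substitution $y=(1-w)/(1+w)$ gives

$$p_2=\frac12-\frac1{\pi\alpha}\arctan\left(\delta\tan\frac{\pi\alpha}2\right).$$

The limiting error at $x$ is $\eta_2^0+\delta p_2$, which is the expression averaged in (14). Bounding the denominator of the density below by $(1-y)^2$ gives $\delta p_2\le\eta_2^0\sin(\pi\alpha)/(\pi\alpha)$.

The points $x$ were arbitrary, and the argument applies within any subsequence. The approximations are therefore uniform in $x$, and integration completes the proof. □

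*Proof of Theorem 5:* Let $Z=(X,U)\in\boldsymbol R^p$. Denote the laws of $Z$ and $X$ by $P_Z$ and $\mu$, and the selected level by $H_n$. The $Z_i$ are almost surely distinct.

We use two consequences of the Besicovitch covering theorem [25, ch. 2], valid for any finite Borel measure on $\boldsymbol R^d$ and any integrable $\varphi\ge0$. First, the averages of $\varphi$ over $B(x,r)$ tend to $\varphi(x)$ almost everywhere as $r\to0$. Second, the set where some such average exceeds $c$ has measure at most $C_d\|\varphi\|_1/c$.

*Step 1: $H_n\to0$ in probability.* Put $q_h=P_Z*K_h$ and $\Lambda(h)=E\log q_h(Z)$. The first factor of (1) tends almost surely to $q_h(Z_1)$. By Jensen's inequality, the absolute value of its logarithm is at most

$$C_h\Big(1+\frac1{n-1}\sum_{l>1}\|Z_1-Z_l\|^2\Big),$$

which is uniformly integrable. By symmetry and the law of large numbers, $n^{-1}\log L(h)\to\Lambda(h)$ in probability.

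After adding $p\log h$, both sides are nondecreasing in $h$ and nonpositive, and $\Lambda$ is continuous. Thus the convergence is locally uniform, $H_n$ is bounded in probability, and $\Lambda$ attains its maximum on each $[\epsilon,\infty)$. It suffices to prove that $\liminf_{h\to0}\Lambda(h)>\Lambda(h_1)$ for every $h_1>0$.

Let $q=q_{h_1}$. By differentiation of measures, $q_h(Z)/q(Z)\to\vartheta(Z)$ almost surely as $h\to0$. Here $\vartheta$ is the density, relative to $q$, of the absolutely continuous part of $P_Z$, and $\vartheta=\infty$ on the singular part. Partition $\boldsymbol R^p$ into cubes $I$ of side $h\le1$. On $I$ we have $q_h\ge h^{-p}P_Z(I)/C$, so

$$E\frac{q(Z)}{q_h(Z)}\le C\sum_Ih^p\sup_Iq\le C\int\sup_{\|z'-z\|\le\sqrt p}q(z')\,dz<\infty.$$

The negative parts of $\log(q_h(Z)/q(Z))$ are thus uniformly integrable. By Fatou's lemma,

$$\liminf_{h\to0}\Lambda(h)-\Lambda(h_1)\ge E\log\vartheta(Z).$$

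The right side is the Kullback–Leibler divergence of $P_Z$ from $q$. It is positive, possibly infinite, because the two laws have different second moments.

*Step 2: The number $N_n$ of training inputs in $B(X,H_n)$ tends to infinity in probability.* We first note that

$$\frac{P_Z(B(Z,r))}{\mu(B(X,r))}\to0\qquad\text{almost surely as }r\to0.\tag{A10}$$

Indeed, let $I$ be an open box with rational corners containing $U$. For small $r$ we have $B(Z,r)\subset B(X,r)\times I$. By differentiation, the upper limit of the ratio is at most the mass that the conditional law at $X$ gives to $I$. This mass tends to zero as $I$ shrinks to $U$.

Next, for every $c\ge1$,

$$\sup_{r>0}E\,\frac{\mu(B(X,cr))}{\mu(B(X,r))}<\infty.\tag{A11}$$

The expectation equals $\int\!\int_{B(y,cr)}\mu(B(x,r))^{-1}d\mu(x)\,d\mu(y)$. The ball $B(y,cr)$ is covered by a bounded number of balls of radius $r/2$, and each contributes at most 1 to the inner integral.

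Now let $D_i=\min_{l\ne i}\|Z_i-Z_l\|$. The equation $L'(H_n)=0$ says that $pH_n^2$ is the mean over $i$ of weighted averages of $\|Z_i-Z_l\|^2$, $l\ne i$. Hence

$$pH_n^2\ge\frac1n\sum_iD_i^2.\tag{A12}$$

Fix $0<\epsilon<1$ and choose $r_n$ with $P(D_1\ge r_n)\ge\epsilon$ and $P(D_1\le r_n)\ge1-\epsilon$. Then $0<r_n\to0$.

Inserting a point raises the count $\#\{i:D_i\ge r_n\}$ by at most 1. It lowers the count by at most $3^p$, since the points lost are $r_n$-separated and lie in a ball of radius $r_n$. By the Efron–Stein inequality the count has variance $O(n)$. It is therefore at least $n\epsilon/2$ with probability tending to 1. By (A12),

$$P(H_n\ge b_n)\to1,\qquad b_n:=r_n\sqrt{\epsilon/(2p)}.$$

By (A10) and (A11), $\kappa_n=P_Z(B(Z,r_n))/\mu(B(X,b_n))$ tends to zero in probability. For every $c>0$, the union bound gives

$$1-\epsilon\le E\min\{1,nP_Z(B(Z,r_n))\}\le P\big(n\mu(B(X,b_n))>c\big)+E\min\{1,c\kappa_n\}.$$

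Thus $\limsup P(n\mu(B(X,b_n))\le c)\le\epsilon$ for every $c$. Given $X$, the number of inputs in $B(X,b_n)$ is binomial with mean $n\mu(B(X,b_n))$. By Chebyshev's inequality, $\limsup P(N_n\le c)\le\epsilon$ for every $c$. Since $\epsilon$ was arbitrary, the claim follows.

*Step 3: Convergence of the output.* Number the training pairs by increasing distance of $X_i$ from $X$, breaking ties by the original index. Write $g_n(X)=\sum_iw_iY_i$, and put $c_k=w_k-w_{k+1}\ge0$, with $w_{n+1}=0$. Then

$$\sum_kkc_k=1,\qquad\sum_kc_k=w_1\le e^{1/2}/N_n.$$

Given $X,X_1,\dots,X_n$, the errors $Y_i-\eta(X_i)$ are independent and centered, with second moments at most $\sigma^2$. Put

$$\Xi_n=\max_{k\le n}k^{-2/3}\Big\|\sum_{i\le k}(Y_i-\eta(X_i))\Big\|.$$

The Hájek–Rényi inequality, applied to each coordinate, gives $P(\Xi_n>c)\le m\sigma^2c^{-2}\sum_kk^{-4/3}$. By summation by parts and Hölder's inequality,

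$$\Big\|\sum_iw_i(Y_i-\eta(X_i))\Big\|\le\Xi_n\sum_kc_kk^{2/3}\le\Xi_nw_1^{1/3}\to0$$

in probability. This bound holds even though the weights may depend on the $Y_i$.

It remains to compare $\sum_iw_i\eta(X_i)$ with $\eta(X)$. The total weight outside $B(X,r)$ is nondecreasing in the noise level. At a fixed level $h$ it converges almost surely to a limit not exceeding $e^{-3r^2/8h^2}/\mu(B(X,r/2))$. By Step 1, at level $H_n$ it tends to zero in probability. Hence $\sum_iw_i\tilde\eta(X_i)-\tilde\eta(X)\to0$ in probability for every bounded continuous $\tilde\eta$.

Choose $\tilde\eta$ so that $\varphi=\|\eta-\tilde\eta\|$ satisfies $E\varphi(X)\le\epsilon^2$. The sum $\sum_iw_i\varphi(X_i)$ is a convex combination of averages of $\varphi$ over the training inputs in balls centered at $X$. Each is at most twice the average that also includes $X$. Apply the maximal inequality to the empirical measure of the exchangeable points $X,X_1,\dots,X_n$, in their original order. This gives

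$$P\Big(\sum_iw_i\varphi(X_i)>\epsilon\Big)\le2C_d\,\epsilon.$$

Also $P(\varphi(X)>\epsilon)\le\epsilon$. Letting $\epsilon\to0$ completes the proof. □

*Proof of Theorem 6:* Let $\Sigma$ be the unit sphere in $\boldsymbol R^3$. A ball of radius $r\le2$ centered on $\Sigma$ cuts out the area $\pi r^2$. On $M\times\Sigma$, the product measure of a ball of radius $r\le2$ whose center has first component $x$ is therefore

$$\pi\int(r^2-\|x'-x\|^2)_+\,d\nu(x')=2\pi\int_0^ry\,\nu(B(x,y))\,dy.$$

Since $\omega_{s+2}=2\pi\omega_s/(s+2)$, conditions (5) and (6) hold on $M\times\Sigma$ with dimension $s+2<d+3$. Theorem 1 gives the first assertion. In particular, there is a deterministic $h=cn^{-1/(s+2)}$ such that the event $\Omega_n=\{h\le H_n\le2h\}$ has probability tending to 1.

Fix $x\in M$ and write $g_n(x)=\sum_iw_iY_i$. The weights depend only on the $(X_i,U_i)$. Conditionally on these, the mean of $\|g_n(x)-\eta(x)\|^2$ is at most

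$$\max_iw_i+C\sum_iw_i\|X_i-x\|^2.\tag{A13}$$

By (5) and Chebyshev's inequality, $B(x,h)$ contains at least $nh^s/C$ inputs, except with probability $C/(nh^s)$. On the exceptional event we use $\|g_n-\eta\|^2\le2$. Elsewhere in $\Omega_n$, (A13) is at most

$$\frac C{nh^s}\Big(1+\sum_i\|X_i-x\|^2e^{-\|X_i-x\|^2/8h^2}\Big).$$

By (5), the last sum has mean at most $Cnh^{s+2}$. All the constants are uniform in $x$, so

$$E\big[(\lambda(g_n)-\lambda^*)1_{\Omega_n}\big]\le C\Big(\frac1{nh^s}+h^2\Big)\le Cn^{-2/(s+2)}.$$

Markov's inequality completes the proof. □
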